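# Finding Gateways Beyond $1-1/e$: A Square-Root Gain and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which $k$ nodes carry most of the random-walk proximity from a group of sources $\mathcal S$ to a group of targets? Tong et al. showed that this 'gateway-ness' score is submodular, so greedy selection attains $1-1/e$ of the optimum OPT. Can one do better? Fix the restart probability and let $\ell=1+\ln(|\mathcal S|/\mathrm{OPT})$. We prove that (a) a randomized polynomial-time algorithm attains $1-1/e+\Omega(1/\sqrt\ell)$ on every weighted directed graph, whereas general coverage methods gain only order $1/\ell$; (b) the order $1/\sqrt\ell$ is optimal relative to the natural linear relaxation; (c) under the Unique Games Conjecture, no constant gain independent of $\ell$ is possible, even for one source and one target in an unweighted undirected graph.

**Keywords:** Gateway, Random Walk with Restart, Rounding, Hardness of Approximation.

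## 1 Introduction

How good a set of gateways can be found in polynomial time? The core theorem of Tong, Papadimitriou, Faloutsos, Yu and Eliassi-Rad [19] says that the gateway-ness score is submodular. Their greedy algorithm, BASSET, therefore has ratio $1-1/e$. The same kind of problem arises elsewhere:

1. placing facilities to intercept customers who move as a Markov chain [2];
2. placing sensors to catch a Markovian evader [8, 11];
3. choosing tags so that a random surfer reaches an item [17].

Submodularity holds for any distribution on walks, so it ignores the Markov property. We study what that property adds. Our contributions are:

- An algorithm with ratio $1-1/e+\Omega(1/\sqrt\ell)$ for every fixed restart probability. For example, if $\mathrm{OPT}\ge n^{-O(1)}$, the gain over $1-1/e$ is $\Omega(1/\sqrt{\log n})$.
- A matching integrality gap. The worst-case ratio of the optimum to its linear relaxation is thus $1-1/e+\Theta(1/\sqrt\ell)$.
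- A reduction from Unique Games, showing that the gain of a polynomial-time algorithm cannot be independent of $\ell$.

Section 2 defines the problems and Section 3 relaxes the score. Section 4 states the theorem and gives the algorithm, and Section 5 proves the two limits. Related work is in Section 6 and the conclusion in Section 7.

**Table 1.** Symbols

| Symbol | Meaning |
|---|---|
| $\mathbf A$, $n$ | column-normalized adjacency matrix, number of nodes |
| $1-c$ | restart probability |
| $\mathcal S,\mathcal T,\mathcal V$ | sources, targets, candidates (all other nodes) |
| $g(\mathcal I)$ | gateway-ness of $\mathcal I\subseteq\mathcal V$ |
| $\mu$ | measure on walks from $\mathcal S$ to $\mathcal T$ |
| OPT, LP | integral and fractional optimum |

## 2 Problem Definitions

Fix a rational $c\in(0,1)$. Constants in $O,\Omega,\Theta$ may depend on $c$. Edge weights are nonnegative rationals, and each column of $\mathbf A$ sums to at most 1.

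The proximity $\mathbf r(s,t)$ is the $(t,s)$ entry of $(1-c)(\mathbf I-c\mathbf A)^{-1}$. Let $\mathbf r_{\mathcal I}(s,t)$ be the proximity after the columns indexed by $\mathcal I$ are set to zero. Following [19], put
$$g(\mathcal I)=\sum_{s\in\mathcal S,\,t\in\mathcal T}\big(\mathbf r(s,t)-\mathbf r_{\mathcal I}(s,t)\big).$$

**Problem 1 (Group-Gateway).**
**Given:** $\mathbf A$, disjoint sets $\mathcal S,\mathcal T$, and an integer $k\ge1$.
**Find:** $\mathcal I\subseteq\mathcal V$ with $|\mathcal I|\le k$ that maximizes $g(\mathcal I)$.

**Problem 2 (Pair-Gateway).** The case $\mathcal S=\{s\}$, $\mathcal T=\{t\}$.

We assume $\mathrm{OPT}>0$ and ignore candidates that cannot reach $\mathcal T$.

## 3 Fractional 'Gateway-ness' Scores

### 3.1 The Score as a Measure on Walks

Give a walk $p=(v_0,\dots,v_{|p|})$ from $\mathcal S$ to $\mathcal T$ the weight $\mu(p)=(1-c)\prod_i c\mathbf A(v_{i+1},v_i)$. Expanding the inverse as a power series gives
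$$g(\mathcal I)=\mu\{p: p\text{ meets }\mathcal I\}.$$

Let $h(u)=\sum_{t\in\mathcal T}\mathbf r(u,t)$. Then $\mu$ is the path measure of a Markov chain. The chain starts at $s\in\mathcal S$ with weight $h(s)$, moves from $u$ to $v$ with probability $c\mathbf A(v,u)h(v)/h(u)$, and otherwise stops. We use three facts.

- **(W1)** $\mu\{|p|\ge j\}\le|\mathcal S|c^j$.
- **(W2)** From $u$, the chain is at $u$ again $i$ steps later with probability at most $c^i$. It ever returns to $u$ with probability $\rho_u\le c$.
- **(W3)** Condition on the walk up to its first visit to $u$. The part between the first and last visits to $u$ is then independent of the part after the last visit. Their laws depend only on $u$.

(W1) follows from the column sums. (W2) holds because the factors $h$ cancel around a closed walk. (W3) holds because $\mu$ factors over the three parts.

### 3.2 The Relaxation

Call $x\in[0,1]^{\mathcal V}$ *feasible* if $\sum_u x_u\le k$, and set $x_u=0$ outside $\mathcal V$. The *mass* of a walk is $X(p)=\sum_{u\in p}x_u$, with each node counted once. Define
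$$\mathrm{val}(x)=\int\min(1,X)\,d\mu,\qquad \mathrm{ind}(x)=\int\Big(1-\prod_{u\in p}(1-x_u)\Big)d\mu .$$
Let LP be the maximum of $\mathrm{val}(x)$ over feasible $x$. Clearly $\mathrm{LP}\ge\mathrm{OPT}$.

We use *pipage rounding* [1]. Given an explicitly listed measure on walks and a feasible $x$, it finds in polynomial time at most $k$ nodes that cover measure at least $\mathrm{ind}(x)$.

## 4 Proposed Solution

### 4.1 Challenges and Core Theorem

Greedy selection gains nothing from small $\ell$, as the standard tight example shows. For $i,j\le k$, let $s$ move to $a_i$ with probability $(1-1/k)^{i-1}/k$ and to $a'_j$ with probability $(1-1/k)^k/k$. Let $a_i$ move to a uniform $b_j$, let $a'_j$ move to $b_j$, and let $b_j$ move to a sink $t$. Here $\mathrm{OPT}=(1-c)c^3$, so $\ell=O(1)$. Yet BASSET may select $a_1,\dots,a_k$, which has ratio $1-(1-1/k)^k$.

Pipage rounding does better. If every element lies in at most $f$ sets, its ratio is $1-(1-1/f)^f$, and this is the integrality gap for general set systems [1]. By (W1) we may discard walks longer than $O(\ell)$, which gives a gain of order $1/\ell$. To get more from this relaxation, we must use the Markov property.

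**Theorem 1 (Core Theorem).** *Fix a rational $c\in(0,1)$, and let $\ell=1+\ln(|\mathcal S|/\mathrm{OPT})$.*

**P1.** *There are a constant $\gamma_c>0$ and an expected polynomial-time algorithm for Group-Gateway that, with probability at least $1-2^{-n}$, returns at most $k$ nodes $\mathcal I$ with*
$$g(\mathcal I)\ge\Big(1-\frac1e+\frac{\gamma_c}{\sqrt\ell}\Big)\mathrm{LP}\ge\Big(1-\frac1e+\frac{\gamma_c}{\sqrt\ell}\Big)\mathrm{OPT}.$$

**P2.** *For every $k\ge2$ there is a Pair-Gateway instance with $\ell=\Theta(k)$ and $\mathrm{OPT}\le(1-1/e+O(1/\sqrt\ell))\,\mathrm{LP}$.*

**P3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to approximate Pair-Gateway within $1-1/e+\varepsilon$, even on simple unweighted undirected bipartite graphs.*

The idea behind P1 is as follows. Pipage rounding is poor only if almost every relevant walk has mass very close to 1. Since the future of a walk depends only on its current node, each node then nearly determines how much mass has been collected so far. This assigns the nodes intervals of $[0,1]$ that nearly tile it along a typical walk. The nodes whose intervals contain a random point therefore meet almost every relevant walk.

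There are two difficulties. Errors must accumulate like $\sqrt\ell$ rather than $\ell$, and mass is not additive on walks that revisit nodes.

### 4.2 The Algorithm

Let $\delta=\delta(c)\le1/2$ be the constant of Lemma 1 below; $1/\delta$ is an integer. For a scale $\sigma$, let $\chi_a(y)$ be $y$ clipped to $[-a\sigma,a\sigma]$. Let $B_u$ be the mass of the part of the walk that begins at its last visit to $u$, including $u$. By (W3), the law of $B_u$ depends only on $u$ and $x$.

**Algorithm 1.**

1. Run BASSET and let $v$ be its value. Put $b=\lceil\sqrt{2+\ln(|\mathcal S|/v)}\,\rceil$, $\sigma=\delta^4/b$ and $\varepsilon=\delta^2\sigma$.
2. Sample walks to obtain an explicit measure $\hat\mu$ that estimates $\mathrm{val}(x)$ within $\varepsilon\,\mathrm{OPT}/10$ for all $x\in[0,1]^{\mathcal V}$.
3. By linear programming, find a feasible $x$ that maximizes the estimate.
4. For each candidate $u$, find a *position* $\kappa(u)\in\mathbb R$ with
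$$|\mathbb E\,\chi_4(\kappa(u)+B_u-1)|\le\delta/n.\tag{1}$$
For $\theta\in[0,1]$, let $\mathcal I_\theta=\{u:\kappa(u)\le\theta<\kappa(u)+x_u\}$.
5. Among mixtures of two of the sets $\mathcal I_\theta$ with average size at most $k$, take one with the largest average $\hat\mu$-coverage. Let $y$ be the corresponding mixture of indicator vectors.
6. Apply pipage rounding under $\hat\mu$ to $x$ and to $y$. Return the set with the larger score.

### 4.3 Analysis

**Lemma 1 (Interval rounding).** *The following holds if $\delta$ is small enough in terms of $c$. Let $x$ be feasible with $\mathrm{val}(x)>0$. Let $b^2\ge1+\ln(|\mathcal S|/\mathrm{val}(x))$ and $\sigma=\delta^4/b$, and let $\kappa$ satisfy (1). If $\mathrm{ind}(x)\le(1-1/e+\delta^2\sigma)\,\mathrm{val}(x)$, then*
$$\int_0^1g(\mathcal I_\theta)\,d\theta\ge0.9\,\mathrm{val}(x).$$

**Proof.** Rescale $\mu$ so that $\mathrm{val}(x)=1$. Hidden constants depend only on $c$.

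*Step 1: the mass is concentrated.* Put $Y=\sum_{u\in p}x_u^2\le X$. Then
$$1-\prod_{u\in p}(1-x_u)\ge(1-e^{-X})+e^{-X}(1-e^{-Y/2}).$$
By concavity on $[0,1]$ and on $[1,\infty)$, the first term exceeds $(1-1/e)\min(1,X)$ by at least $\frac17\min\{X,|X-1|,1\}$. The second term is at least $Y/25$ when $X\le2$. The hypothesis therefore gives
$$\int\big(\min\{X,|X-1|,1\}+Y\mathbf 1_{X\le2}\big)\,d\mu\le25\delta^2\sigma.\tag2$$

Let $\mathcal W=\{X\ge\delta\}$, and call a walk *regular* if $|X-1|\le\sigma$. By (2), the walks outside $\mathcal W$ contribute $O(\delta^2\sigma)$ to $\mathrm{val}(x)$, and the irregular walks in $\mathcal W$ have measure $O(\delta^2)$. Hence $\mu(\mathcal W)=1\pm O(\delta)$.

From now on, $\Pr$ and $\mathbb E$ refer to $\mu$ conditioned on $\mathcal W$. By (2) and (W1),
$$\Pr[\text{irregular}]=O(\delta^2),\qquad \mathbb E\Big[\mathbf 1_{\rm regular}\sum_{u\in p:\,x_u>\sigma}x_u\Big]=O(\delta^2),\qquad \mathbb E(|p|+1)=O(b^2).\tag3$$

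Let $\mathcal F_j$ be the history up to time $j$, with a cemetery state after time $|p|$. Once the history has mass at least $\delta$, the conditioning on $\mathcal W$ has no further effect, so (W2) and (W3) apply.

*Step 2: the predicted mass moves little.* Put
$$Z_j(z)=\mathbb E[\chi_4(X-1-z)\mid\mathcal F_j].$$
Call a walk *calm* if $\Pr[\text{irregular}\mid\mathcal F_j]\le0.1$ for all $j$. Calm walks are regular. By Doob's maximal inequality, they have probability $1-O(\delta^2)$.

For almost every $z$,
$$Z_j'(z)=-\Pr[\,|X-1-z|<4\sigma\mid\mathcal F_j].$$
On a calm walk this slope is at most $-0.9$ throughout $(-3\sigma,3\sigma)$, and $Z_j(-2\sigma)>0>Z_j(2\sigma)$. So $Z_j$ has a unique zero $d_j\in(-2\sigma,2\sigma)$. Moreover,
$$0.9\,|d_{j+1}-d_j|\le|Z_{j+1}(d_j)|\le m_j,\qquad m_j:=\sup_{|z|\le2\sigma}|Z_{j+1}(z)-Z_j(z)|.$$

A Lipschitz function $f$ on an interval of length $4\sigma$ satisfies $\sup f^2\le\frac1{2\sigma}\int f^2+8\sigma\int (f')^2$. For fixed $z$, the sequences $Z_j(z)$ and $Z_j'(z)$ are martingales bounded by $4\sigma$ and $1$. Orthogonality of their increments gives $\mathbb E\sum_jm_j^2\le64\sigma^2$. Since $m_j=0$ for $j>|p|$, Cauchy–Schwarz and (3) give
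$$\mathbb E\Big[\mathbf 1_{\rm calm}\sum_j|d_{j+1}-d_j|\Big]=O(\sigma b)=O(\delta^4).\tag4$$

*Step 3: loops contain little new mass.* We consider only visited nodes with $x_u>0$. Let $\tau_u$ be the time of the first visit to $u$, and let $\alpha_u$ be the mass strictly before that time.

Call $u$ *active* if $\alpha_u<1$ and $\alpha_u+x_u\ge\delta$. This is determined at time $\tau_u$. The nodes with $\alpha_u<1$ have total mass at most 2.

Say that $w$ *encloses* $u$ if $w$ is visited both before the first and after the last visit to $u$. Let $\lambda_u$ be the mass of the nodes that $u$ encloses, and $o_u$ the mass of the nodes that enclose $u$. Then
$$\alpha_u+B_u=X-\lambda_u+o_u.\tag5$$
Put $\Lambda_u=\chi_7(X-1)-\chi_7(X-\lambda_u-1)\ge0$. We claim that
$$\mathbb E\sum_{u\text{ active}}\Lambda_u=O(\sigma b)=O(\delta^4).\tag6$$

Let $\xi_u=\mathbf 1[u\text{ is revisited}]-\rho_u$ and $\Xi=\sum_{u\text{ active}}\xi_u$. For active $u$, condition on $\mathcal F_{\tau_u}$. Then $\xi_u$ has mean zero, and by (W3) it is independent of $X-\lambda_u$. Also $\Lambda_u=0$ unless $u$ is revisited. Therefore
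$$\mathbb E[\chi_7(X-1)\,\Xi]=\mathbb E\sum_{u\text{ active}}(1-\rho_u)\Lambda_u\ge(1-c)\,\mathbb E\sum_{u\text{ active}}\Lambda_u .$$

The left side is at most $7\sigma\|\Xi\|_2$. Write $\Xi=\sum_{i\ge1}\Xi_i$, where $\Xi_i$ sums, over active $u$, the centered indicator that the first return to $u$ takes exactly $i$ steps. Index the terms of $\Xi_i$ by the time $j=\tau_u$. The term at time $j$ is $\mathcal F_{j+i}$-measurable. Given $\mathcal F_j$, it has mean zero and variance at most $c^i$.

Terms at least $i$ apart are thus orthogonal, so $\|\Xi_i\|_2^2\le2ic^i\,\mathbb E(|p|+1)$. Summing the norms gives $\|\Xi\|_2=O(b)$, which proves (6).

*Step 4: double counting is small.* Call an active node $u$ *shadowed* if some $w$ with $\delta^2x_w>x_u$ is first visited during the $1/\delta$ steps before $\tau_u$. Each $w$ shadows mass at most $\delta x_w$, so the shadowed nodes have total mass at most $2\delta$.

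Call $u$ *ordinary* if it is active, not shadowed, and $x_u\le\sigma$. This too is determined at time $\tau_u$. We claim that
$$\mathbb E\sum_{u\text{ ordinary}}o_u=O(\delta).\tag7$$

The sum counts $x_w$ once for each ordinary node that $w$ encloses. The number of such nodes is at most the *span* of $w$, the time between its first and last visits. Under $\mu$, given the walk up to $\tau_w$, the span equals $i$ with probability at most $c^i$. There are three cases.

- *$w$ is not active.* Then $\alpha_w+x_w<\delta$. Computing under $\mu$ and dividing by $\mu(\mathcal W)$, these nodes contribute $O(1)\int\min(X,\delta)\,d\mu$. By Step 1 this is $O(\delta)$.
- *$w$ is active, with span above $1/\delta$.* These nodes contribute at most $2\sum_{i>1/\delta}ic^i=O(\delta)$.
- *$w$ is active, with span at most $1/\delta$.* An irregular walk contributes at most $2/\delta$, which is $O(\delta)$ in expectation by (3). On a regular walk, an enclosed ordinary $u$ satisfies
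$$\delta^2x_w\le x_u\le\min(\lambda_w,\sigma)\le\Lambda_w .$$
Such a walk contributes at most $\delta^{-3}\sum_{w\text{ active}}\Lambda_w$. By (6) this is $O(\delta)$ in expectation.

This proves (7).

*Step 5: positions follow the collected mass.* For ordinary $u$, put
$$\eta_u=\delta/n+\mathbb E[\Lambda_u+o_u\mid\mathcal F_{\tau_u}],\qquad D_u=\alpha_u-\kappa(u).$$
By (6) and (7), $\mathbb E\sum_{u\text{ ordinary}}\eta_u=O(\delta)$. We claim that on a calm walk
$$\min\{x_u,\,|D_u-d_{\tau_u}|\}\le2\eta_u.\tag8$$

If $\eta_u>\sigma/2$, this follows from $x_u\le\sigma$. Otherwise consider the nonincreasing function
$$\tilde Z(z)=\mathbb E[\chi_4(\alpha_u+B_u-1-z)\mid\mathcal F_{\tau_u}].$$
By (W3) and (1), $|\tilde Z(D_u)|\le\delta/n$. For $|z|\le3\sigma$, the interval $[z-4\sigma,z+4\sigma]$ lies in $[-7\sigma,7\sigma]$. So (5) gives
$$|\tilde Z(z)-Z_{\tau_u}(z)|\le\eta_u-\delta/n .$$
The slope bound of Step 2 now yields $\tilde Z(d_{\tau_u}+2\eta_u)<-\delta/n$ and $\tilde Z(d_{\tau_u}-2\eta_u)>\delta/n$. Hence $D_u$ lies between these two points, which proves (8).

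*Step 6: the intervals cover most of $[0,1]$.* Take a calm walk. The intervals $[\alpha_u,\alpha_u+x_u)$ of its active nodes are consecutive and cover $[\delta,1-\sigma)$.

Shift each interval by $-d_{\tau_u}$. The shifted intervals cover $[\delta+2\sigma,1-3\sigma)$, apart from gaps of total length at most $\sum_j|d_{j+1}-d_j|$.

Next move each interval to its true place $[\kappa(u),\kappa(u)+x_u)$. This uncovers length at most $\min\{x_u,|D_u-d_{\tau_u}|\}$. We bound that by (8) for ordinary nodes, and by $x_u$ for nodes that are shadowed or have $x_u>\sigma$.

By (3), (4) and Steps 4 and 5, the expected uncovered length of $[0,1]$ is $O(\delta)$. A walk meets $\mathcal I_\theta$ whenever one of its intervals contains $\theta$. Thus
$$\int_0^1g(\mathcal I_\theta)\,d\theta\ge(1-O(\delta))\,\mu(\mathcal W)\ge0.9$$
for small $\delta$. □

**Lemma 2 (Effectiveness).** *If steps 2 and 4 succeed, Algorithm 1 returns a set with score at least $\big(1-1/e+\delta^6/(6\sqrt\ell)\big)\mathrm{LP}$.*

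**Proof.** Since $(1-1/e)\mathrm{OPT}\le v\le\mathrm{OPT}$ [19], we have $\ell+1\le b^2\le9\ell$. Also $\mathrm{val}(x)\ge(1-\varepsilon/5)\mathrm{LP}\ge\mathrm{OPT}/2$, so $b$ satisfies the condition of Lemma 1.

The accuracy of step 2 applies to $g$ by taking 0/1 vectors, and to ind by averaging. So the rounding of $x$ scores at least $\mathrm{ind}(x)-\varepsilon\,\mathrm{OPT}/5$.

The sets $\mathcal I_\theta$ have average size at most $\sum_u x_u\le k$. Optimizing over all their mixtures is a linear program with two constraints besides nonnegativity. It therefore has an optimum supported on two sets, say with weights $a$ and $1-a$.

Select nodes independently with probabilities $y$. A walk that meets only one of the two sets is covered with probability at least that set's weight. A walk that meets both is covered with probability at least $1-a(1-a)\ge3/4$. So the rounding of $y$ scores at least
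$$\tfrac34\int_0^1 g(\mathcal I_\theta)\,d\theta-\varepsilon\,\mathrm{OPT}/5 .$$

As $\varepsilon\le1/64$, we have $\frac34\cdot0.9>1-1/e+\varepsilon$. By Lemma 1, the better of the two sets scores at least
$$(1-1/e+\varepsilon)\,\mathrm{val}(x)-\varepsilon\,\mathrm{OPT}/5\ge(1-1/e+\varepsilon/2)\,\mathrm{LP}.$$
Finally, $\varepsilon/2=\delta^6/(2b)\ge\delta^6/(6\sqrt\ell)$. □

**Lemma 3 (Efficiency).** *Algorithm 1 can be run in expected polynomial time, with failure probability at most $2^{-n}$.*

**Proof.** OPT, $g(\mathcal V)$ and the values $h(u)$ are positive rationals of polynomial bit length. Hence $b$ is polynomially bounded. By (W1), so are the expected lengths of the walks sampled below.

For step 2, sample from $\mu$ conditioned on meeting $\mathcal V$, and scale the empirical law by $g(\mathcal V)$. This conditioned walk is a Markov chain, constructed as in Section 3.1 with one extra bit recording whether $\mathcal V$ has been met.

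Since $g(\mathcal V)\le n\,\mathrm{OPT}$, it suffices to estimate every mean of $\min(1,X)$ within $\beta=\varepsilon/(10n)$. Apply Hoeffding's inequality on a grid of spacing $\beta/(4n)$ in $[0,1]^{\mathcal V}$. This shows that $O(\beta^{-2}n\log(n/\beta))$ samples suffice.

For step 4, run the chain from $u$ to draw $O(n^3)$ copies of $B_u$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all the empirical distribution functions are accurate to $\delta/n$, except with probability $2^{-n-1}$. The function $\chi_4$ has total variation $8\sigma\le1$. So a zero of the piecewise linear empirical mean of $\chi_4(\kappa+B_u-1)$ satisfies (1).

There are at most $2n+1$ distinct sets $\mathcal I_\theta$, so the remaining steps take polynomial time. □

Lemmas 2 and 3 prove **P1**, with $\gamma_c=\delta^6/6$.

## 5 Limits of the Gain

This section answers two questions. Can the relaxation give more than order $1/\sqrt\ell$? Can any efficient algorithm gain a constant?

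### 5.1 Integrality Gap

**Proof of P2.** Take nodes $0,1,\dots,k^2+1$, with $s=0$ and a sink $t=k^2+1$. Let $a=1/(ck+1-c)$. Put $\mathbf A(j,i)=a(1-a)^{j-i-1}$ for $i<j\le k^2$, and $\mathbf A(t,i)=(1-a)^{k^2-i}$.

The path through a set $U$ of candidates has weight $(1-c)c\,(ca)^{|U|}(1-a)^{k^2-|U|}$. So under normalized $\mu$, the candidates are visited independently, each with probability $1/k$. Hence
$$\mathbf r(s,t)=(1-c)c\Big(\frac{ck}{ck+1-c}\Big)^{k^2}=e^{-\Theta(k)},\qquad \mathrm{OPT}=\big(1-(1-1/k)^k\big)\,\mathbf r(s,t).$$
In particular $\ell=\Theta(k)$. For $x\equiv1/k$, the mass has mean 1 and variance at most $1/k$. Thus $\mathrm{LP}\ge(1-1/\sqrt k)\,\mathbf r(s,t)$. □

### 5.2 A Hard Markov Chain

The symbols introduced from here on are local to the proof of P3.

A *unique game* is a bipartite multigraph with edge set $E$ and a permutation $\pi_a$ of $[R]$ for each edge $a$. A labeling satisfies $a$ if $\pi_a$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies.

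The Unique Games Conjecture [12] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof is given in the recent preprint [16]. With that result, P3 is plain NP-hardness.

**Construction.** Fix an integer $q\ge5$, and set
$$M=120q^6,\quad\delta_0=2^{-M}/q,\quad d=8q^6/\delta_0^2,\quad K=2^{14}q^6(9q)^dd^2,\quad\zeta=K^{-2}.$$
Let $\Delta$ be a positive integer random variable with generating function $1-\sqrt{1-z}$. Its probabilities are rational. Choose a constant $H$ with $qK\,\mathbb E\min(1,\Delta/H)\le1/q$.

A *state* is $Z=(a,x,\tau)\in\mathcal X=E\times\mathbb Z_q^R\times\mathbb Z_H$. A *step* has three parts.

1. Draw $\omega\in[K]^R$ uniformly, and add 1 to each $x_i$ with $\omega_i=1$. Call the result $Z^\omega$.
2. Make a left move, a right move and a left move. A left move resamples $a$ among the edges with the same left end, keeping $x$. A right move resamples $a$ among the edges with the same right end, keeping $\pi_ax$, where $(\pi_ax)_{\pi_a(i)}=x_i$.
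3. Add an independent copy of $\Delta$ to $\tau$.

A *run* starts at a uniform state and has $q$ phases. Before each step, the current phase ends with probability $1/(K+1)$. A step in phase $j$ has the *record* $(j,Z,\omega)$.

Let $\mathrm{hit}(F)$ be the probability that a run has a record in $F$, and put $k=|\mathcal X|K^{R-1}$. The uniform distribution is stationary, so each record occurs $1/k$ times in expectation.

**Lemma 4 (Completeness).** *If the game has value at least $1-\zeta$, some set $F$ of $k$ records has $\mathrm{hit}(F)\ge1-\sqrt{2/q}-1/q$.*

**Proof.** Fix an optimal labeling, and let $i$ denote the label of the current edge's left end. Let $F$ consist of the $k$ records with $x_i=0$ and $\omega_i=1$.

The number $N$ of steps with $\omega_i=1$ is a sum of $q$ independent geometric variables of mean 1 and variance 2. It is independent of the initial state.

Except with probability $2\zeta qK\le1/q$, all right moves use only satisfied edges. In that case $x_i$ advances $N$ times around $\mathbb Z_q$ from its uniform initial value. So
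$$\mathrm{hit}(F)\ge\mathbb E\min(1,N/q)-1/q\ge1-\sqrt{2/q}-1/q.\qquad\square$$

**Spectrum.** Let $S,W,C$ be the Markov operators of the three parts on $L^2(\mathcal X)$, with the uniform probability measure. Put $P=SWC$ and $L=K(I-P)$.

Left and right moves are orthogonal projections, so $W$ is self-adjoint with spectrum in $[0,1]$. The operators $S$ and $C$ are convolutions, and $S$ is invariant under permutations of coordinates. So all three are normal and commute. They also preserve *degree*, the number of nonzero coordinates of a character of $\mathbb Z_q^R$. We fix a common orthonormal eigenbasis that respects degree.

Every eigenvalue $\lambda$ of $L$ satisfies
$$|\mathrm{Im}\,\lambda|\le q\,\mathrm{Re}\,\lambda.\tag9$$
Indeed, the region $|1-z|\le q(1-|z|)$ contains $[0,1]$. It is closed under products, because $|1-zz'|\le|1-z|+|z||1-z'|$. It therefore suffices to show that it contains the eigenvalues of $S$ and $C$.

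- An eigenvalue of $S$ in degree $j$ is a product of $j$ factors $z=1-(1-\varrho)/K$, with $\varrho^q=1$ and $\varrho\ne1$. Since $|1-\varrho|\ge4/q$,
$$1-|z|\ge\frac{|1-\varrho|^2}{4K}\ge\max\Big\{\frac{|1-z|}q,\frac4{q^2K}\Big\}.\tag{10}$$
- An eigenvalue of $C$ is $z=1-w$, with $w=\sqrt{1-\varrho}$ and $|\varrho|=1$. For $w\neq0$, let $\phi=|\arg w|\le\pi/4$. Then $|w|^2=2\cos2\phi\le2\cos^2\phi$. Hence $1-|z|\ge|w|(2\cos\phi-|w|)/2\ge|w|/5$.

**Lemma 5 (Small increments).** *Suppose the game has value at most $\zeta$. Let $h:\mathcal X\to[-1,1]$, $\delta\ge\delta_0$ and $f=WC(I+\delta L)^{-1}h$. Write $\nabla f(Z,\omega)=f(Z^\omega)-Sf(Z)$. Then, for uniform $(Z,\omega)$,*
$$K\Pr[\nabla f>1/q]\le q^{-2}.$$

**Proof.** Split $f$ into $f_\le$ and $f_>$, of degrees at most $d$ and above $d$.

In degree above $d$, (10) shows that an eigenvalue $z$ of $S$ has $\beta:=K(1-|z|)\ge2d/q^2$. The corresponding eigenvalue of $L$ has real part at least $\beta$. Hence
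$$K\,\mathbb E(\nabla f_>)^2=K\big(\|f_>\|^2-\|Sf_>\|^2\big)\le\max_\beta\frac{2\beta}{(\delta\beta)^2}\le\frac1{8q^4}.$$
So $K\Pr[\nabla f_>>1/(2q)]\le1/(2q^2)$.

For the low degrees, fix $\tau$. For a function $\varphi$ on $\mathbb Z_q^R$, let $\mathrm{Inf}_i(\varphi)$ be its Fourier weight on the characters of degree at most $d$ that involve coordinate $i$. If $|\varphi|\le1$, these influences sum to at most $d$.

The operator $(I+\delta L)^{-1}$ is Markov. By the form of $W$, the function $f(a,\cdot,\tau)=f_u$ depends only on the left end $u$ of $a$. Moreover, $f_u(x)$ is the average of $g_v(\pi_ax)$ over the edges $a=(u,v)$ at $u$, for some functions $g_v$ bounded by 1. By convexity,
$$\mathbb E_a\sum_i\mathrm{Inf}_i(f_u)^2\le\mathbb E_a\sum_i\mathrm{Inf}_i(f_u)\,\mathrm{Inf}_{\pi_a(i)}(g_v)\le d^2\zeta .$$
For the last inequality, label the vertices independently, using label $i$ with probability at least $\mathrm{Inf}_i/d$.

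For fixed $\omega$, the function $x\mapsto f_\le(Z^\omega)-f_\le(Z)$ has degree at most $d$. Its squared norm is at most $4\sum_{i:\,\omega_i=1}\mathrm{Inf}_i(f_u)$. Hypercontractivity [15, Theorem 10.21] gives $\mathbb E\varphi^4\le(9q)^d(\mathbb E\varphi^2)^2$ for real $\varphi$ of degree at most $d$. Centering over $\omega$ multiplies a fourth moment by at most 16. Thus
$$K\,\mathbb E(\nabla f_\le)^4\le256(9q)^dd^2(1/K+\zeta)\le\frac1{32q^6}.$$
So $K\Pr[\nabla f_\le>1/(2q)]\le1/(2q^2)$. □

**Lemma 6 (Soundness).** *If the game has value at most $\zeta$, every set $F$ of at most $k$ records has $\mathrm{hit}(F)\le1-1/e+4/q$.*

**Proof.** On $[0,1]$, let $\psi(\alpha)=\ln\max(\alpha,1/e)$. Let $\Phi(\alpha)=\ln\alpha$ for $\alpha\ge1/e$, and $\Phi(\alpha)=e\alpha-2$ otherwise. For $\iota\in\{0,1\}$,
$$\Phi(\beta)-\Phi(\alpha)\le\Phi'(\alpha)\big((1-\iota)\beta-\alpha\big)+\iota\big(1+\psi(\beta)-\psi(\alpha)\big).\tag{11}$$
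For $\iota=0$ this is concavity. For $\iota=1$ it follows from $\Phi\le\psi$ and $\Phi(\alpha)-\alpha\Phi'(\alpha)=\psi(\alpha)-1$.

Fix a phase, and let $mk$ be the number of its records in $F$. Let $u(Z)$ be the probability of avoiding $F$ for the rest of the run when this phase starts at $Z$. Let $v$ be the same function for the next phase, with $v=1$ after the last. We show that
$$\mathbb E\Phi(v)-\mathbb E\Phi(u)\le(1+5/q)m+4/q^2.\tag{12}$$
This suffices. Summing over the phases gives $\mathbb E\Phi(u)\ge-1-9/q$ for the first phase. Since $\Phi(\alpha)\le e\alpha-2$, we get $\mathbb Eu\ge1/e-4/q$.

*Energy.* We have $(K+1)u\le1+KPu$, so $Lu\le1$ and $\langle u,Lu\rangle\le1$. For real $\varphi$, the form $\langle\varphi,L\varphi\rangle$ is $K/2$ times the mean squared change of $\varphi$ in one step. As $\psi$ is $e$-Lipschitz, $h=\psi(u)$ satisfies $\langle h,Lh\rangle\le e^2$.

*Windows.* A *window* is a sequence of steps whose length is geometric on $\{0,1,\dots\}$ with mean $\delta K$. Its Markov operator is $J=(I+\delta L)^{-1}$.

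Put $\varphi=(J-J^*)h$, and let $w(Z)$ be the probability that a window from $Z$ visits $\{\varphi>1/q\}$. The function $(I+\delta L)w$ is nonnegative, vanishes outside this set, and has mean $\mathbb Ew$. Hence
$$\mathbb Ew/q\le\langle\varphi,(I+\delta L)w\rangle\le\|(I+\delta L^*)\varphi\|\sqrt{\mathbb Ew}.$$
Now $(I+\delta L^*)\varphi=\delta(L^*-L)Jh$. Expanding $h$ in the eigenbasis and using (9) gives
$$\frac{\mathbb Ew}\delta\le4q^4\sum_\lambda|\hat h_\lambda|^2\,\mathrm{Re}\,\lambda\cdot\frac{\delta\,\mathrm{Re}\,\lambda}{(1+\delta\,\mathrm{Re}\,\lambda)^2}.$$
Sum over $\delta=2^{-i}/q$ for $1\le i\le M$. The last factor sums to at most 4, so the total is at most $16e^2q^4\le120q^4$. We may therefore fix one such $\delta$ with $\mathbb Ew\le\delta/q^2$.

*One window.* Comparing generating functions shows that a phase is a sequence of windows that stops after each one with probability $\delta$.

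Take a window from a uniform state $Z_0$ to $Z_1$, and let $N$ count its steps in $F$. Then $\mathbb EN=\delta m$. With $\bar u=(1-\delta)u+\delta v$, we have
$$u(Z_0)=\mathbb E[\mathbf 1_{N=0}\,\bar u(Z_1)\mid Z_0].$$
Apply (11) with $\alpha=u(Z_0)$, $\beta=\bar u(Z_1)$ and $\iota=\mathbf 1_{N\ge1}$. The first term on the right has mean zero. Concavity of $\Phi$ and the bound $\psi(\bar u)\le h+e\delta$ give
$$\delta\big(\mathbb E\Phi(v)-\mathbb E\Phi(u)\big)\le\mathbb E\big[\mathbf 1_{N\ge1}(1+h(Z_1)-h(Z_0))\big]+e\delta^2m.\tag{13}$$

Let $f=WCJh$. Call a step $(Z,\omega)$ *bad* if $\varphi(Z)>1/q$ or $\nabla f(Z,\omega)>1/q$. By Lemma 5 and the choice of $\delta$, the window has a bad step with probability at most $2\delta/q^2$.

Let $N'$ count the steps in $F$ that are not bad. Since $0\le1+h(Z_1)-h(Z_0)\le2$, the expectation on the right of (13) is at most
$$\mathbb E\big[N'(1+h(Z_1)-h(Z_0))\big]+4\delta/q^2 .$$
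Expand $N'$ as a sum over steps. Seen from a step $(Z,\omega)$, the earlier and later parts of the window have independent geometric lengths of mean $\delta K$. So the mean of $h(Z_1)-h(Z_0)$ given that step is
$$f(Z^\omega)-J^*h(Z)=\nabla f(Z,\omega)+\varphi(Z)-\frac{(h-Jh)(Z)}{\delta K}.$$
This is at most $3/q$ when the step is not bad. The right side of (13) is therefore at most $\delta m(1+3/q+e\delta)+4\delta/q^2$. As $\delta\le1/(2q)$, (12) follows. □

### 5.3 From the Chain to an Undirected Graph

**Proof of P3.** Represent $\tau$ in $\{0,\dots,H-1\}$. By the choice of $H$, it wraps around during a run with probability at most $1/q$.

*Shortest paths.* Give each record the level $\tau+1$. Add $s$ at level 0 and $t$ at level $H+1$.

Let $p(s,y)$ be the probability that the first record is $y$. For a record $y$, let $p(y,y')$ be the probability that its step does not wrap and the next record is $y'$; here $y'=t$ means that the run ends. Set $p(s,t)=0$.

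The positive values $p(y,y')$ are rational, efficiently computable, and at least inverse polynomial. They always lead to a higher level. Let $p_{\min}$ be the least of them, and put $B=\lceil q(H+1)/p_{\min}\rceil$.

If $y'$ is $j$ levels above $y$, join them by $\lfloor B^jp(y,y')\rfloor$ internally disjoint paths of length $2j$. This gives a simple bipartite graph $G_0$ with a polynomial number $n_0$ of nodes. Its shortest $s$–$t$ paths are the ascending ones, of length $2H+2$.

Consider a nonempty sequence of records. The number of shortest paths through exactly that sequence is $B^{H+1}$ times the probability that a run produces it without wrapping, up to a factor in $[1-1/q,1]$.

Let $\mathrm{cov}(\mathcal I)$ be the number of shortest paths that meet $\mathcal I$, divided by $B^{H+1}$. For a set $F$ of records,
$$(1-1/q)(\mathrm{hit}(F)-1/q)\le\mathrm{cov}(F)\le\mathrm{hit}(F).\tag{14}$$
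Replacing an inner node of a joining path by a record at one of its ends never decreases cov.

*Padding.* Attach leaves to every node of $G_0$ other than $s$ and $t$, raising its degree to
$$D=\lceil2q(3n_0)^{2H+2}/(1-c^2)\rceil .$$
Replacing a leaf by its neighbor never decreases $g$, so we consider only sets without leaves.

Sum over the excursions to leaves. A step inside $G_0$ from a padded node $y$ then has weight
$$\frac{c}{(1-c^2)D+c^2\deg_{G_0}(y)}\le\bar w:=\frac c{(1-c^2)D}.$$
A shortest path has $2H+1$ padded nodes. So its weight lies in $[(1-1/q)w_0,\,w_0]$, where $w_0=(1-c)c\,\bar w^{2H+1}/\deg(s)$.

Every other $s$–$t$ walk in $G_0$ makes $i\ge2H+2$ visits to padded nodes. There are at most $(3n_0)^i$ walks with $i$ such visits. Their total weight is thus at most $2w_0\bar w(3n_0)^{2H+2}\le w_0/q$. Therefore
$$(1-1/q)\,\mathrm{cov}(\mathcal I)\le\frac{g(\mathcal I)}{w_0B^{H+1}}\le\mathrm{cov}(\mathcal I)+1/q.\tag{15}$$

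*The gap.* Combine (14) and (15) with Lemmas 4 and 6. If the game has value at least $1-\zeta$, then $\mathrm{OPT}/(w_0B^{H+1})\ge1-\sqrt{2/q}-4/q$. If it has value at most $\zeta$, this quantity is at most $1-1/e+5/q$. Taking $q$ large in terms of $\varepsilon$ completes the proof. □

## 6 Related Work

Earlier work falls into three groups.

**Intercepting a Markov chain.** The score, its submodularity and BASSET are due to Tong et al. [19]. Closely related objectives have been maximized greedily in flow interception [2], evader interdiction [8] and tagging [17]. We know of no published ratio for large budgets that improves on $1-1/e$ in these settings. For a single chain, [11] and [17] prove that exact optimization is NP-hard. The tight hardness result in [11] uses an unbounded number of chains. For group betweenness, Fink and Spoerhase [7] give tight examples for greedy and prove APX-hardness.

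**Beyond $1-1/e$ in coverage.** Feige [5] showed that $1-1/e$ is optimal for general maximum coverage. The closest result to P1 is the bounded-frequency ratio of Ageev and Sviridenko [1], discussed in Section 4.1. Better ratios are also known for budgets linear in the number of sets [6] and for geometric set systems [3]. P1 needs neither assumption.

**Techniques.** Sampling paths is standard in centrality maximization [14]. Rounding at a random threshold is the classical method for minimum cuts, and mixing two solutions of different sizes is familiar from $k$-median [10]. Equation (1) is Huber's location estimator [9]. Cyclic shifts on $\mathbb Z_q^R$ appear in Svensson's hardness proof for feedback vertex set [18], and the decoding by influences follows Khot et al. [13]. The spectral behavior of the law $1-\sqrt{1-z}$ is known from the theory of Ritt operators [4]. The logarithmic potential and the capacity estimate in Lemma 6 adapt standard tools of Markov chain theory.

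## 7 Conclusion

For every fixed restart probability, gateways can be found in randomized polynomial time with ratio $1-1/e+\Omega(1/\sqrt\ell)$. This order is optimal for the natural relaxation. Under the Unique Games Conjecture, the gain cannot be made independent of $\ell$.

The improvement is a worst-case, asymptotic one. The constant $\gamma_c$ is small, and Algorithm 1 is slower than BASSET. P3 gives no matching rate, so it remains open whether a stronger relaxation gains more than order $1/\sqrt\ell$.
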